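# Learning Local Jacobians from Noisy Panels: Optimizing Network Distribution Dynamics with a Sample Cost Independent of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed gradient methods for networks with decision-dependent distributions need the Jacobians of the local dynamics at every sample. Zero-order methods do not, but their sample cost grows with the number $N$ of agents. We show that both drawbacks can be avoided when the same samples can be measured repeatedly. The agents know their interaction weights and their smooth Lipschitz costs. The local dynamics are unknown, smooth, and uniformly contracting in a per-agent norm. States are measured with unbiased noise of variance at most $\sigma^2$.

Our distributed algorithm reaches an expected mean absolute gradient of $\varepsilon$ per agent in $\widetilde{\mathcal O}(\varepsilon^{-4}+\sigma^2\varepsilon^{-6})$ measured steps, following $\widetilde{\mathcal O}(\varepsilon^{-2})$ samples at a time. These bounds are polynomial in the relaxation time and the local dimensions. They depend on neither $N$ nor the degrees, and they require no controllability or excitation assumption. The number of communication rounds is a larger polynomial times $\log^3N$. We also show that, for particular admissible sensors, gradient estimation with preplanned excitation needs $\Omega(N)$ measurements, and optimization from fresh snapshots or from costs alone is exponentially slower than our algorithm.

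## I. Introduction

In many networks, a decision changes the distribution of the states on which it is later evaluated. Prices shape adoption, for example, and adoption spreads between markets. An agent that wants to improve the collective steady state must therefore know how its decision propagates through the network.

Cai, He, Muehlebach, and Dörfler [1] compute an approximation of this effect from local Jacobians and neighbor communication. Their algorithm requires each agent to differentiate its dynamics at each sampled state and exogenous input. In applications, the dynamics are often unknown and the input is hidden. We ask whether the Jacobians can be replaced by noisy state measurements without losing scalability.

The obstacle is excitation. An agent without an actuator can be probed only through its neighbors, and averaging can shrink independent perturbations by a factor $N^{-1/2}$. Its Jacobian then disappears in the noise, although it may strongly affect the gradient. The agents must coordinate their perturbations, and the right coordination depends on the Jacobians they are trying to learn.

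### A. Related Work

Performative prediction studies distributions that react to decisions [2]. He et al. [3] treat distributions that evolve dynamically, assuming access to the steady-state sensitivity. The D-NAD algorithm of [1] extends this approach to networks. Its guarantee retains an error term caused by the neighborhood approximation.

Model-free feedback optimization uses cost measurements in place of sensitivities, in centralized [4] and distributed [5], [6] forms. On general networks, these guarantees grow polynomially with the number $p$ of decision variables. For smooth nonconvex decision-dependent objectives with noisy values, the best bound we know is $\mathcal O(p^2\varepsilon^{-6})$; see [7] and its references.

Dependence on the network size can be avoided in a mean-field market model [8], or by truncating interactions to a neighborhood [9]. For relaxation time $\tau$, truncation uses a radius of order $\tau\log(1/\varepsilon)$. Such a neighborhood can be exponentially large in $\tau$ even at bounded degree. Sensitivities can also be estimated online under persistent excitation [10]. Active input design has been analyzed for the identification of a single system [11], [12].

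Our method builds on several known tools. Output-error identification under a positive-real condition is due to Landau [13] and Ljung [14]. The projected update and its log-determinant analysis follow the online Newton step [15]. The excitation routine combines Lindsey's noncommutative matrix scaling [16] with Nesterov's rounding bound [17]. The outer iteration is sign descent [18].

### B. Contributions

- We give a distributed algorithm that learns local Jacobians only in the directions that the decisions can reach. Contraction makes the unknown network strictly passive, so each agent can learn from its own prediction error.

- We prove convergence without an error floor, with a sample cost independent of the network. This holds under Assumptions 1–3: known weights and costs, smoothness, per-agent contraction, and unbiased noise. It also requires repeated measurement of the same samples. We know of no earlier guarantee for unknown local dynamics that is polynomial in $\tau$ and $1/\varepsilon$ and free of both $N$ and the degrees.

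- We prove two lower bounds within the same class, each for a specific sensor. Preplanned excitation needs $\Omega(N)$ measurements to estimate a gradient. On a network of degree four, fresh snapshots of polynomial batch size need $N/\operatorname{polylog}N$ steps, whereas our algorithm needs $\operatorname{polylog}N$.

Section II states the problem, and Section III gives the algorithm and its guarantees. Section IV contains the lower bounds, and Section V concludes. The proofs are in the appendix.

## II. Preliminaries and Problem Formulation

Agent $i\in\{1,\dots,N\}$ has a decision $u_i\in\mathbb R^{n_u}$ and a state $x_i\in\mathbb R^{n_x}$. We write $u$ and $x$ for the stacked vectors and set $p:=Nn_u$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_1$ is the sum of absolute entries.

### A. Network Distribution Dynamics

As in [1], the state obeys

$$
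x_{k+1}=\alpha Ax_k+(1-\alpha)f(x_k,u_k,d),\qquad f=\operatorname{col}\big(f_i(x_i,u_i,d)\big),\tag{1}
$$

with $\alpha\in(0,1)$. The pair $(x_0,d)$ is random, and $d$ is constant in time. The dimension of $d$ and its correlations across agents are arbitrary. Let $h(u,d)$ be the steady state under a constant decision $u$. Fix constants $L\ge1$ and $L_f^x\in(0,1)$.

**Assumption 1.** The network is undirected, and $A$ is nonnegative and doubly stochastic. A norm $|\cdot|$ on $\mathbb R^{n_x}$ is chosen in one of two ways:

- (a) $A=W\otimes I_{n_x}$ for some $W$, and $|\cdot|$ is Euclidean.
- (b) $A$ has arbitrary blocks, and $|\cdot|$ is the maximum norm.

Let $\mathcal C$ be the set of matrices $c$ such that both $c$ and $c^\top$ have induced $|\cdot|$-norm at most $L_f^x$. Everywhere, $\nabla_{x_i}f_i\in\mathcal C$ and $\|\nabla_{u_i}f_i\|\le L$. Both Jacobians are $L$-Lipschitz in $(x_i,u_i)$. Almost surely, $\max_i|x_{i,0}-h_i(0,d)|\le L$.

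In case (a), which includes all networks with scalar states, the contraction condition is that of [1]. In case (b) it is stronger, since it bounds absolute row and column sums. We write $\|x\|_\infty:=\max_i|x_i|$ for states. For decisions, $\|\cdot\|_\infty$ is the largest absolute entry. The contraction rate and the relaxation time are

$$
\rho:=\alpha+(1-\alpha)L_f^x,\qquad \tau:=1/(1-\rho).
$$

### B. Problem Formulation

With $\Phi(u,x):=\sum_i\Phi_i(u_i,x_i)$, the agents seek a stationary point of

$$
\widetilde\Phi(u):=\mathbb E\big[\Phi(u,h(u,d))\big].\tag{2}
$$

We measure progress by the mean absolute gradient per agent,

$$
\mathcal G(u):=\|\nabla\widetilde\Phi(u)\|_1/N .
$$

**Assumption 2.** Each $\Phi_i$ and its gradient are $L$-Lipschitz. The value $\widetilde\Phi(0)$ is finite, and $\widetilde\Phi(0)-\inf\widetilde\Phi\le LN$.

A *sample* is an independent copy of $(x_0,d)$, propagated through (1) under the decisions applied so far. In each step, the agents measure the states of $N_{\rm mb}$ samples. Under **snapshot feedback**, new samples are drawn at every step, as in [1]. Under **panel feedback**, the agents may keep their samples for as long as they wish before replacing them.

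**Assumption 3.** Agent $i$ observes its state in each sample with additive noise. Conditionally on the past and on all samples drawn so far, this noise has mean zero and expected squared norm at most $\sigma^2$.

The noise may depend on the state and may be correlated across agents and samples. Agent $i$ knows $\Phi_i$, its block row and column of $A$, and the constants $\alpha,L_f^x,L,\sigma,N$. No agent knows $f$, observes $d$, or knows the law of $d$.

Throughout, $C$ denotes a quantity bounded by a fixed polynomial in $\tau,n_x,n_u,L$. Its value may change from line to line. The notation $\widetilde{\mathcal O}$ hides such factors and powers of $\log(1/\varepsilon)$.

## III. Distributed Jacobian-Learning (D-JL) Algorithm

Fix a decision $u$ and a sample. Define the local Jacobians at the steady state by

$$
\Theta_i=[c_i,\ b_i]:=(1-\alpha)[\nabla_{x_i}f_i,\ \nabla_{u_i}f_i].
$$

They lie in the known convex set $\mathcal K:=\{[c,b]:c\in(1-\alpha)\mathcal C,\ \|b\|\le L\}$. The steady-state sensitivity is

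$$
S=(I-H)^{-1}B,\qquad H:=\alpha A+\operatorname{blkdiag}(c_i),\quad B:=\operatorname{blkdiag}(b_i).
$$

### A. D-JL Algorithm

For each sample $m$, agent $i$ stores an estimate $\widehat\Theta_i^m\in\mathcal K$ and an information matrix $\Lambda_i^m\succeq I$. The estimates define $\widehat H^m$ and $\widehat B^m$. For a truncation order $R$, they also define

$$
\widehat S^m:=\sum_{r=0}^R(\widehat H^m)^r\widehat B^m,\qquad \widehat Z_i^mv:=\operatorname{col}\big((\widehat S^mv)_i,\ v_i\big).
$$

Thus $\widehat Z_i^mv$ is the predicted local effect of a perturbation $v$. The remaining uncertainty along $v$ is $v^\top Mv$, where

$$
M:=\frac1{N_{\rm mb}}\sum_m\sum_i(\widehat Z_i^m)^\top(\Lambda_i^m)^{-1}\widehat Z_i^m.\tag{3}
$$

Multiplication by $\widehat S^m$, its transpose, or $M$ takes $\mathcal O(R)$ rounds of neighbor communication. None of these matrices is formed explicitly.

The operation $\operatorname{Meas}(u)$ holds $u$ for $R+T_a$ steps. For each sample, it returns the average of the last $T_a$ measurements. Each call uses new measurements.

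---

**Algorithm 1: D-JL**

*Inputs:* an integer $K\ge2$ and a panel size $N_{\rm mb}$. Set $\delta=K^{-1/2}$, $R=\lceil\tau\log K\rceil$, $T_a=\lceil1+\sigma^2K\rceil$, and $u^{(0)}=0$.

For $j=0,\dots,K-1$, with $u=u^{(j)}$:

1. Draw a new panel. Set $\bar y^m=\operatorname{Meas}^m(u)$, $\widehat\Theta_i^m=0$, and $\Lambda_i^m=I$.

2. For $t=1,\dots,K$:

   a. Compute $\widehat g_t=\frac1{N_{\rm mb}}\sum_m\big[\nabla_u\Phi(u,\bar y^m)+(\widehat S^m)^\top\nabla_x\Phi(u,\bar y^m)\big]$.

   b. Obtain $v\in\{\pm1\}^p$ by applying Algorithm 2 to $M/(1+\tau^2L^2)$.

   c. Measure $r^m=\big(\operatorname{Meas}^m(u+\delta v)-\operatorname{Meas}^m(u)\big)/\delta$.

   d. For each $i$ and $m$, set $z=\widehat Z_i^mv$ and $e=(\widehat S^mv-r^m)_i$. Update, in this order,
   $$\Lambda_i^m\leftarrow\Lambda_i^m+zz^\top,\qquad \widehat\Theta_i^m\leftarrow\Pi\big(\widehat\Theta_i^m-2ez^\top(\Lambda_i^m)^{-1}\big).$$

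3. Set $\widehat g^{(j)}=\frac1K\sum_t\widehat g_t$ and $u^{(j+1)}=u-\delta\operatorname{sign}(\widehat g^{(j)})$.

---

Here $\Pi$ projects onto $\mathcal K$ in the norm $\|E\|_\Lambda^2:=\operatorname{tr}(E\Lambda E^\top)$, with $\Lambda$ the updated $\Lambda_i^m$. The regressor $z$ is a prediction, so it is independent of the noise in the current experiment given the past.

Algorithm 2 searches for a perturbation along which the model is uncertain. It uses only products with $M$, entrywise operations, and private randomness.

---

**Algorithm 2: Excitation design**

*Inputs:* $K\ge2$ and a $p\times p$ matrix with $0\preceq M\preceq I$. Set $\beta=K\log(ep)$, $J=\lceil2K\beta\rceil$, $s=2K+2$, and $Q=\lceil4\beta J+\log(3K)\rceil$. Initialize $\nu=\mathbf 1$ and $\zeta=0$.

For $\ell=1,\dots,J$:

1. Let $P_\ell$ be the degree-$Q$ Taylor polynomial of the exponential, evaluated at $\beta(M-\operatorname{diag}\nu)/2$.
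2. Draw independent standard Gaussian vectors $\gamma^0,\dots,\gamma^s$. Set $\zeta\leftarrow\zeta+P_\ell\gamma^0$.
3. For each entry $a$, compute $\pi_a=\frac1s\sum_{r=1}^s(P_\ell\gamma^r)_a^2$. Replace $\nu_a$ by $\nu_a+\beta^{-1}\log\pi_a$, clipped to $[0,\ell+1]$.

*Return* $v=\operatorname{sign}(\zeta)$.

---

### B. Approximation Error and Convergence Analysis

Let $\operatorname{opt}(M):=\max_{\|v\|_\infty\le1}v^\top Mv$.

**Theorem 1 (Excitation design).** *There is an absolute constant $c_0$ such that the output of Algorithm 2 satisfies*

$$
\operatorname{opt}(M)\le c_0\big(\mathbb E[v^\top Mv]+p/K\big).
$$

*The algorithm uses $\mathcal O(K^5\log^3(ep))$ sequential products with $M$, each applied to $2K+3$ vectors.*

Each experiment therefore either adds substantial information or indicates that little reachable uncertainty remains. An agent can absorb only a logarithmic amount of information, and all agents absorb it in parallel. This leads to the next result.

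**Theorem 2 (Gradient estimation error).** *Let Assumptions 1–3 hold, with panel feedback. For every iteration $j$ of Algorithm 1,*

$$
\frac1N\mathbb E\big\|\widehat g^{(j)}-\nabla\widetilde\Phi(u^{(j)})\big\|_1\le C\Big(\frac{\log K}{\sqrt K}+\frac1{\sqrt{N_{\rm mb}}}\Big).
$$

*The last term is absent if $d$ is deterministic.*

The estimates $\widehat\Theta_i^m$ need not converge to the true Jacobians, which may be unidentifiable. Their errors in unreachable directions do not enter the gradient.

**Theorem 3 (Convergence of D-JL).** *Let Assumptions 1–3 hold, with panel feedback. Then*

$$
\frac1K\sum_{j=0}^{K-1}\mathbb E\,\mathcal G(u^{(j)})\le C\Big(\frac{\log K}{\sqrt K}+\frac1{\sqrt{N_{\rm mb}}}\Big),\tag{4}
$$

*and the last term is absent if $d$ is deterministic. The algorithm uses $T=K(2K+1)(R+T_a)$ measured steps and $\mathcal O(K^7R\log^3(ep))$ communication rounds. In particular, a uniformly chosen iterate $\widehat u$ satisfies $\mathbb E\,\mathcal G(\widehat u)\le\varepsilon$ with*

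$$
T=\widetilde{\mathcal O}\big(\varepsilon^{-4}+\sigma^2\varepsilon^{-6}\big),\qquad N_{\rm mb}=\widetilde{\mathcal O}(\varepsilon^{-2}).
$$

*If $d$ is deterministic, $N_{\rm mb}=1$ suffices.*

For a single plant, which is the setting of feedback optimization, the exponent of $\varepsilon$ equals that in [7], and the factor $p^2$ is gone. Our bound uses state measurements and the measure $\mathcal G$, which is weaker than the root-mean-square gradient. Since $\|\nabla\widetilde\Phi\|^2/N\le C\mathcal G$, the right side of (4) also bounds the squared-gradient criterion of [1], divided by $N$.

The count $T$ omits idle steps during which the agents communicate and hold their decisions. If each round takes one step, the total time is still polynomial in $C$, $\sigma$, $1/\varepsilon$, and $\log N$.

**Remark 1 (Unknown coupling).** The weights can also be unknown if bounds on them are available. Let $\mathcal S_i$ be the closed neighborhood of agent $i$, and let $x_i^+=F_i((x_l)_{l\in\mathcal S_i},u_i,d)$ with $F_i$ unknown. Suppose that $\|\nabla_{x_l}F_i\|\le\rho W_{il}$ for a known $\rho<1$ and a known doubly stochastic $W$. Impose Assumptions 2–3 and the remaining bounds of Assumption 1 on this system, with Euclidean norms. Then Theorems 2–3 hold for the variant described in Appendix D, with $C$ also polynomial in the maximum degree.

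## IV. Limits of Weaker Feedback

Algorithm 1 adapts its excitation, follows the same samples over time, and measures states as well as knowing costs. We now show that none of these features can be dropped over the class defined by Assumptions 1–3.

**Theorem 4 (Preplanned excitation).** *For every even $N$, there is a family of problems satisfying Assumptions 1–3, with deterministic $d$, $\tau=4$, and $n_x=n_u=L=\sigma=1$, that has the following property. Suppose that $N_{\rm mb}=1$ and that $T\le N/10$ decisions are chosen, possibly at random, without using the measurements. Then every estimator $\widehat g$ satisfies*

$$
\mathbb E\|\widehat g-\nabla\widetilde\Phi(0)\|_1/N\ge1/30
$$

*on some member of the family.*

This covers independent random dithering. The noise in this family is Gaussian and is shared within each half of the network. By Theorem 2, adaptive excitation beats this error in a number of steps that does not depend on $N$.

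**Theorem 5 (Snapshots and cost-only feedback).** *For every $n\ge2$, there is a family of problems with a common sensor that satisfies Assumptions 1–3 and has*

$$
N=(n+1)2^n,\quad \tau=4n^2,\quad n_x=5,\quad n_u=L=1,\quad\sigma=3.
$$

*Its matrix $A$ is symmetric, and its maximum degree is four. Consider any centralized, randomized algorithm that uses $T$ steps of snapshot feedback. If it returns $\widehat u$ with $\mathbb E\,\mathcal G(\widehat u)\le10^{-3}n^{-5}$ on every member, then*

$$
T\ge\frac{2^{n-2}}{\log_2(1+2^nN_{\rm mb})}.\tag{5}
$$

*The same bound holds, even with panels, for algorithms that observe only the noisy local costs.*

On this family, Theorem 3 needs only $\operatorname{poly}(n)=\operatorname{polylog}N$ steps, samples, and communication rounds. The separation is therefore exponential, even though both methods use the same sensor. That sensor observes each link at one randomly chosen end and reports one bit. Theorem 5 makes no claim about exact snapshots.

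## V. Conclusion

For smooth networks with known weights and per-agent contraction, noisy panel measurements can replace local Jacobians at a sample cost independent of the network size. With snapshot feedback, as used in [1], no polynomial replacement exists over the same class of problems and sensors.

We have not shown that the exponents of $\varepsilon$ are optimal, and the communication bound is probably loose. Other open questions are whether the same exponents hold for the root-mean-square gradient, and whether Theorem 5 extends to exact snapshots.

## Appendix

### A. Preliminary Estimates

Under Assumption 1, $A$ and $A^\top$ are nonexpansive for both $\|\cdot\|$ and $\|\cdot\|_\infty$. Every $c\in\mathcal C$ has $\|c\|\le L_f^x$; in case (b), this follows because $\|c\|^2$ is at most the largest absolute row sum times the largest absolute column sum. Hence, for any blocks in $\mathcal K$,

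$$
\|H\|,\ \|H\|_\infty,\ \|H^\top\|_\infty\le\rho .\tag{A.1}
$$

It follows that $\|\widehat S\|\le\tau L$, so $0\preceq M\preceq(1+\tau^2L^2)I$. The maps $S$, $\widehat S$, $(I-H)^{-1}$, and $(I-H)^{-\top}$ have $\infty$-norm at most $C$. Also, $\rho^R\le1/K=\delta^2$.

**Linearization.** The dynamics are a $\rho$-contraction in $\|\cdot\|_\infty$. Thus $h$ exists, and $\Delta:=h(u+v,d)-h(u,d)$ satisfies $\|\Delta\|_\infty\le C\|v\|_\infty$. Expanding each $f_i$ gives $\|(I-H)\Delta-Bv\|_\infty\le C\|v\|_\infty^2$, so

$$
\|h(u+v,d)-h(u,d)-Sv\|_\infty\le C\|v\|_\infty^2.\tag{A.2}
$$

Let $g(u,d):=\nabla_u\Phi+S^\top\nabla_x\Phi$, evaluated at $(u,h(u,d))$. Its entries are bounded by $C$, by (A.1). Expanding each $\Phi_i$ and taking expectations gives $\nabla\widetilde\Phi(u)=\mathbb E\,g(u,d)$ and

$$
\big|\widetilde\Phi(u+v)-\widetilde\Phi(u)-\langle\nabla\widetilde\Phi(u),v\rangle\big|\le CN\|v\|_\infty^2.\tag{A.3}
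$$

**Measurements.** Successive applied decisions differ by at most $2$ in each entry. The tracking error $\|x_k-h(u_k,d)\|_\infty$ therefore contracts by $\rho$ and increases by at most $C$ in each step. It is at most $C$ at all times, for every sample. After a decision has been held for $R$ steps, it is at most $C\delta^2$. The noises are martingale differences, so

$$
\operatorname{Meas}^m(u)=h(u,d^m)+\text{bias}+\text{noise}.\tag{A.4}
$$

Here the bias is determined before the call and has $\infty$-norm at most $C\delta^2$. The noise has conditional mean zero and second moment at most $\sigma^2/T_a\le\delta^2$ per agent.

**Prediction error.** Define $w_i(v):=(\widehat\Theta_i-\Theta_i)\widehat Z_iv$. Equivalently, $w(v)=(\widehat H-H)\widehat Sv+(\widehat B-B)v$. Since $(I-\widehat H)\widehat S=\widehat B-\widehat H^{R+1}\widehat B$,

$$
(\widehat S-S)v=(I-H)^{-1}\big(w(v)-\widehat H^{R+1}\widehat Bv\big).\tag{A.5}
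$$

For $\|v\|_\infty\le1$, the vector $\widehat H^{R+1}\widehat Bv$ has $\infty$-norm at most $C\delta^2$.

**Passivity.** For any $w$, put $x=(I-H)^{-1}w$. Then $x-w=Hx$, and hence

$$
2\langle w,(I-H)^{-1}w\rangle=\|w\|^2+\|x\|^2-\|Hx\|^2\ge\|w\|^2.\tag{A.6}
$$

### B. Proof of Theorem 1

The algorithm performs $JQ=\mathcal O(K^5\log^3(ep))$ sequential products. All constants in this proof are absolute. At step $\ell$, define

$$
X:=e^{\beta(M-\operatorname{diag}\nu)},\qquad D:=\sum_a(X_{aa}-1-\log X_{aa}).
$$

Since $x-1-\log x\ge(1-\sqrt x)^2$, we have $\sum_a(1-\sqrt{X_{aa}})^2\le D$ and $\operatorname{tr}X\le2p+2D$.

The argument of $P_\ell$ has norm at most $b:=\beta J/2$, and $Q\ge8b+\log(3K)$. On $[-b,b]$, the relative Taylor error is at most

$$
e^{2b}\big(eb/(Q+1)\big)^{Q+1}\le e^{2b-Q}\le1/(3K).
$$

Therefore

$$
(1-1/K)X\preceq P_\ell^2\preceq(1+1/K)X.\tag{A.7}
$$

*Step 1: the diagonal of $X$ is close to one on average.* Let $\psi:=\beta\sum_a\nu_a+\operatorname{tr}X$, and let $\eta_a$ be $\beta$ times the change in $\nu_a$. The Golden–Thompson inequality [19] states that $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$ for symmetric $Y,Y'$. It gives

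$$
\psi^+-\psi\le\sum_a\big(\eta_a+X_{aa}e^{-\eta_a}-X_{aa}\big).
$$

Each summand is convex in $\eta_a$ and is minimized at $\log X_{aa}$. We have $X_{aa}\ge e^{-\beta\nu_a}$ by Jensen's inequality, and $X_{aa}\le e^\beta$ because $M-\operatorname{diag}\nu\preceq I$. Thus $\nu_a+\beta^{-1}\log X_{aa}$ lies in the clipping interval. Clipping can only decrease the summand, so we may bound it by its value at $\eta_a=\log\pi_a$.

Conditionally on the past, $\pi_a$ has the law of $(P_\ell^2)_{aa}\chi_s^2/s$. By (A.7),

$$
\mathbb E\log\pi_a\le\log X_{aa}+\frac1K,\qquad
\mathbb E\frac{X_{aa}}{\pi_a}\le\frac{s}{(s-2)(1-1/K)}\le1+\frac4K.
$$

Hence the conditional mean of $\psi^+-\psi$ is at most $-D+5p/K$. Initially $\psi\le2\beta p$, and $\psi$ is always nonnegative. Writing $\bar D$ for the average of $D$ over the $J$ steps, we obtain

$$
\mathbb E\bar D\le2\beta p/J+5p/K\le6p/K.\tag{A.8}
$$

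*Step 2: $X$ bounds the optimum.* Let $U:=\{a:X_{aa}<1/2\}$, so that $|U|\le6D$. The largest eigenvalue of $M-\operatorname{diag}\nu$ is at most

$$
\beta^{-1}\log\operatorname{tr}X\le\beta^{-1}(\log p+\operatorname{tr}X/p)\le2/K+D/p.
$$

Split any $v\in[-1,1]^p$ into its parts on and off $U$. Using $0\preceq M\preceq I$ and $\nu\ge0$,

$$
v^\top Mv\le2|U|+2\sum_{a\notin U}\nu_a+\frac{4p}K+2D\le4\sum_a\nu_aX_{aa}+\frac{4p}K+14D.
$$

Moreover, $\sum_a\nu_aX_{aa}=\operatorname{tr}(MX)-\beta^{-1}\operatorname{tr}(X\log X)\le\operatorname{tr}(MX)+p/\beta$. Set $\Sigma:=J^{-1}\sum_\ell P_\ell^2$. Averaging over $\ell$ and using (A.7) gives

$$
\operatorname{opt}(M)\le8\operatorname{tr}(M\Sigma)+\mathcal O(\bar D+p/K).\tag{A.9}
$$

*Step 3: rounding.* The matrices $P_\ell$ do not depend on the vectors $\gamma^0$. Conditionally on these matrices, $\zeta/\sqrt J$ is centered Gaussian with covariance $\Sigma$.

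Let $\Gamma:=\operatorname{diag}(\Sigma_{aa}^{-1/2})$ and $\widetilde\zeta:=\Gamma\zeta/\sqrt J$. The vector $v-\sqrt{2/\pi}\,\widetilde\zeta$ is uncorrelated with $\widetilde\zeta$. The conditional second moment of $v$ therefore dominates $(2/\pi)\Gamma\Sigma\Gamma$, as in [17].

The triangle inequality for the Frobenius norm, applied to $M^{1/2}\Sigma^{1/2}$, gives

$$
\operatorname{tr}(M\Sigma)\le2\operatorname{tr}(M\Gamma\Sigma\Gamma)+2\sum_a(1-\sqrt{\Sigma_{aa}})^2.
$$

The function $(1-\sqrt x)^2$ is convex. By (A.7), the last sum is at most the average over $\ell$ of $2D+2K^{-2}\operatorname{tr}X$, which is $\mathcal O(\bar D+p/K)$. Substitute into (A.9), take expectations, and apply (A.8). ∎

### C. Proof of Theorem 2

Fix $j$. A subscript $t$ denotes a quantity just before the update in experiment $t$.

*Step 1: the total information is bounded.* Fix a sample and an agent. Let $z_{i,t}:=\widehat Z_{i,t}v_t$, so that $\|z_{i,t}\|\le C$. Define

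$$
\omega_{i,t}:=z_{i,t}^\top\Lambda_{i,t+1}^{-1}z_{i,t}=1-\frac{\det\Lambda_{i,t}}{\det\Lambda_{i,t+1}}.
$$

Since $1-1/x\le\log x$,

$$
\sum_{t=1}^K\omega_{i,t}\le\log\det\Lambda_{i,K+1}\le C\log K.\tag{A.10}
$$

The Sherman–Morrison formula and $\Lambda_{i,t}\succeq I$ give $z_{i,t}^\top\Lambda_{i,t}^{-1}z_{i,t}\le(1+\|z_{i,t}\|^2)\omega_{i,t}$. Summing over agents and averaging over samples yields $\sum_tv_t^\top M_tv_t\le CN\log K$. Applying Theorem 1 conditionally at each $t$, we get

$$
\frac1K\sum_{t=1}^K\mathbb E\operatorname{opt}(M_t)\le\frac{CN\log K}K.\tag{A.11}
$$

*Step 2: the weighted parameter error is bounded.* Fix a sample. Put

$$
V_t:=\sum_i\|\widehat\Theta_{i,t}-\Theta_i\|_{\Lambda_{i,t}}^2,\qquad w:=w(v_t),\qquad e:=\widehat S_tv_t-r_t.
$$

The projection is nonexpansive in the updated norm, and $\Theta_i\in\mathcal K$. Expanding the square gives

$$
V_{t+1}\le V_t+\|w\|^2-4\langle w,e\rangle+4\sum_i\omega_{i,t}\|e_i\|^2.\tag{A.12}
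$$

Condition on the panel and on everything up to the choice of $v_t$, and write $\mathbb E_t$ for the conditional expectation. By (A.2), (A.4), and (A.5),

$$
e=(I-H)^{-1}w+\bar e+\xi,
$$

where $\|\bar e\|_\infty\le C\delta$, $\mathbb E_t\xi=0$, and $\mathbb E_t\|\xi_i\|^2\le2$. The quantities $w$, $\bar e$, and $\omega_{i,t}$ are fixed under this conditioning. Since $\|w\|_\infty\le C$, we also have $\mathbb E_t\|e_i\|^2\le C$. By passivity (A.6),

$$
\|w\|^2-4\,\mathbb E_t\langle w,e\rangle\le-\|w\|^2+4\|w\|\|\bar e\|\le4\|\bar e\|^2\le CN/K.
$$

Sum (A.12) over the experiments, and use $V_1\le CN$ and (A.10). For every $t\le K$,

$$
\mathbb E V_t\le CN\log K.\tag{A.13}
$$

*Step 3: the gradient error is small.* Let $q^m:=\nabla_x\Phi(u,h(u,d^m))$ and $\lambda^m:=(I-H^m)^{-\top}q^m$. By (A.1), $\|\lambda^m\|_\infty\le C$. For every $v$,

$$
\|w_i^m(v)\|\le\|\widehat\Theta_i^m-\Theta_i^m\|_{\Lambda_i^m}\,\big\|(\Lambda_i^m)^{-1/2}\widehat Z_i^mv\big\|.
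$$

Let $\bar V_t$ be the panel average of $V_t$. For $\|v\|_\infty\le1$, identity (A.5) and the Cauchy–Schwarz inequality give

$$
\frac1{N_{\rm mb}}\sum_m\big\langle q^m,(\widehat S_t^m-S^m)v\big\rangle
\le\frac C{N_{\rm mb}}\sum_{m,i}\|w_i^m(v)\|+CN\delta^2
\le C\sqrt{\bar V_t\operatorname{opt}(M_t)}+CN\delta^2.
$$

The maximum of the left side over $v$ is the $\ell_1$-norm of $N_{\rm mb}^{-1}\sum_m(\widehat S_t^m-S^m)^\top q^m$.

Evaluating the cost gradients at $\bar y^m$ in place of $h(u,d^m)$ adds an expected $\ell_1$-error of at most $CN\delta$. This follows from (A.4), Assumption 2, and the bound $\|\widehat S_t^m\|\le\tau L$.

Let $\bar g:=N_{\rm mb}^{-1}\sum_mg(u,d^m)$. Averaging over $t$, applying Cauchy–Schwarz again, and using (A.11) and (A.13), we obtain

$$
\mathbb E\|\widehat g^{(j)}-\bar g\|_1\le CN\log K/\sqrt K.
$$

The new panel is independent of $u^{(j)}$, and the entries of $g$ are bounded by $C$. Hence $\mathbb E\|\bar g-\nabla\widetilde\Phi(u^{(j)})\|_1\le CN/\sqrt{N_{\rm mb}}$. This term vanishes when $d$ is deterministic. ∎

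### D. Proof of Theorem 3 and Remark 1

For any vectors $g$ and $\widehat g$, we have $\langle g,\operatorname{sign}\widehat g\rangle\ge\|g\|_1-2\|\widehat g-g\|_1$. By (A.3),

$$
\widetilde\Phi(u^{(j+1)})\le\widetilde\Phi(u^{(j)})-\delta N\mathcal G(u^{(j)})+2\delta\big\|\widehat g^{(j)}-\nabla\widetilde\Phi(u^{(j)})\big\|_1+CN\delta^2.
$$

Take expectations, sum over $j$, and divide by $\delta NK=N\sqrt K$. Assumption 2 and Theorem 2 then give (4).

Each iteration calls $\operatorname{Meas}$ exactly $2K+1$ times and Algorithm 2 exactly $K$ times. This gives the resource counts. The final claim follows by choosing $K$ and $N_{\rm mb}$ of order $\widetilde{\mathcal O}(\varepsilon^{-2})$. ∎

For Remark 1, let $\Theta_i$ be the full Jacobian of $F_i$. Let $\mathcal K_i$ be the convex set of matrices whose blocks obey the known bounds, and assemble $H$ and $B$ from these blocks. Define

$$
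\widehat Z_iv:=\operatorname{col}\big(((\widehat Sv)_l)_{l\in\mathcal S_i},v_i\big),
$$

and normalize $M$ by $1+\tau^2L^2\max_i|\mathcal S_i|$. Double stochasticity of $W$ gives (A.1) for all blocks in the sets $\mathcal K_i$. Relations (A.5) and (A.6) are unchanged. The regressor dimensions, the regressor norms, the normalization of $M$, and the Taylor remainders gain factors polynomial in $\max_i|\mathcal S_i|$. The proofs above use no other property of (1).

### E. Proof of Theorem 4

Take $A=\mathbf 1\mathbf 1^\top/N$, $\alpha=1/2$, $x_0=0$, and $\Phi_i=x_i$. In the first half of the network, let $f_i=\theta_i\sin u_i$ with $\theta_i\in\{\pm1\}$. In the second half, let $f_i=cx_i$ with $c\in\{\pm1/2\}$. All agents in a half share one standard Gaussian measurement noise. The noises are independent across halves and times.

Let $s_k$ be the average of $\theta_i\sin u_{i,k}$ over the first half. Let $\bar x_k$ be the network mean, and let $b_k$ be the common state of the second half. Then

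$$
\bar x_{k+1}=\tfrac12\bar x_k+\tfrac c4b_k+\tfrac14s_k,\qquad b_{k+1}=\tfrac12\bar x_k+\tfrac c2b_k.\tag{A.14}
$$

Solving for the steady state gives $\widetilde\Phi(u)=Ns(2-c)/(4-3c)$. Assumptions 1–3 hold with the stated constants. On the first half, the gradient entries at $u=0$ are $6\theta_i/5$ or $10\theta_i/11$, according to the sign of $c$. The two gradients are thus at $\ell_1$-distance $8N/55$.

Draw $\theta$ uniformly, and reveal it and the decisions to the estimator. The decisions are independent of $\theta$, so $\mathbb Es_k^2\le2/N$. Induction in (A.14), using the triangle inequality in $L^2$, gives $\mathbb E\bar x_k^2\le2/N$ and $\mathbb Eb_k^2\le2/N$.

After known terms are removed, the observation at time $k$ is $(\bar x_{k-1}/2,b_k)$ plus standard Gaussian noise. The Kullback–Leibler divergence between the two values of $c$ is therefore at most $5T/N\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected errors then sum to at least $4N/55$, so one of them exceeds $N/30$. ∎

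### F. Proof of Theorem 5

*Construction.* The agents are the pairs $(\ell,a)$ with $0\le\ell\le n$ and $a\in\{0,1\}^n$. Agent $(\ell-1,a)$ is linked to $(\ell,a)$ and to $(\ell,a')$, where $a'$ differs from $a$ in bit $\ell$ only. This is the butterfly network.

Agent $i$ has a coordinate $x_{i,e}$ for each incident link $e$ and an output coordinate $o_i$. Unused coordinates, with $f=0$, bring the dimension to five. The matrix $A$ swaps the two coordinates of each link and fixes all others. Take $\alpha=1/2$, $x_0=0$, and $\Phi_i=o_i$.

The input $d=(d_e)$ consists of independent uniform signs. The unknown parameter is $\theta\in\{0,\pi/2\}^{2^n}$. Let $s_i=\sin(u_i+\theta_a)$ for $i=(0,a)$, and let $s_i=0$ on the other layers. With $\kappa=n^{-2}$, define

$$
z_i=\frac1{\deg i}\sum_{e\ni i}d_ex_{i,e},\qquad \varphi_i=(1-\kappa)z_i+\kappa s_i,\qquad f_{i,e}=d_e\varphi_i.
$$

The output component of $f_i$ is $\kappa z_i$ on layer $n$ and zero elsewhere.

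The absolute row and column sums of $\nabla_{x_i}f_i$ are at most $1-\kappa/2$, since agents on layer $n$ have degree two. All states stay in $[-1,1]$. Thus Assumptions 1(b) and 2 hold with $L=1$ and $\tau=4n^2$.

*Objective.* The variables $d_ex_{i,e}$ evolve independently of $d$. Let $P$ be the transition matrix of the simple random walk on the network. Unrolling the dynamics on each link gives

$$
z_k=\sum_{r=0}^{k-1}2^{-r-1}P^{\,r\bmod2}\varphi_{k-1-r}.
$$

Hence $z_k$ is a sum of polynomials in $P$ applied to past values of $s$.

A walk from layer $n$ to layer $0$ crosses every pair of adjacent layers, and each crossing makes the corresponding bit uniform. Therefore $(P^r)_{(n,a),(0,b)}$ depends on neither $a$ nor $b$. All outputs on layer $n$ thus share one value, determined by $\theta$ and the past decisions.

At steady state, $z=\widetilde P\varphi$ with $\widetilde P=(2I+P)/3$, and $o_i=\kappa z_i$ on layer $n$. It follows that

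$$
\widetilde\Phi(u)=G\sum_a\sin(u_{(0,a)}+\theta_a),\qquad G=\kappa^2\sum_{r\ge0}(1-\kappa)^rq_{r+1}.
$$

Here $q_r$ is the probability that the $\widetilde P$-walk from layer $n$ is on layer $0$ after $r$ steps. Its layer performs a reflecting simple random walk that moves with probability $1/3$. The hitting time of layer $0$ therefore has mean $3n^2$. Keeping only the first visit and applying Jensen's inequality gives

$$
G\ge\kappa^2(1-\kappa)^{3n^2}\ge1/(64n^4).
$$

*Sensor.* For each sample and each time, a fair coin selects the even or the odd layers. A link coordinate of a selected agent is reported as twice a random sign with mean $x_{i,e}$. Each output on layer $n$ is reported as a random sign with mean $o_i$. All other coordinates are reported as zero. The signs are independent given the state and the coin. The reports are unbiased, with variance at most $4\cdot2+1=9$ per agent, so Assumption 3 holds.

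*Information available.* Draw $\theta$ uniformly, and condition on the algorithm's random seed. Each link is reported at exactly one end, and the mean of that report is $d_e$ times a quantity independent of $d$. In a fresh sample, the signs of the link reports are therefore independent and uniform. They are also independent of $\theta$, the past, and the output reports.

Given $\theta$ and the past, the $2^nN_{\rm mb}$ output reports are independent and identically distributed. Their sum is a sufficient statistic and takes at most $1+2^nN_{\rm mb}$ values. The chain rule and data processing give, in bits,

$$
I(\theta;\widehat u)\le T\log_2(1+2^nN_{\rm mb}).\tag{A.15}
$$

The noisy costs are exactly the output reports, whose law does not depend on $d$. Thus (A.15) also holds for cost-only feedback with panels.

*Information required.* We have

$$
\mathcal G(u)=\frac G{n+1}\,2^{-n}\sum_a|\cos(u_{(0,a)}+\theta_a)|,
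\qquad 10^{-3}n^{-5}\le\frac G{8(n+1)}.
$$

Guess $\theta_a$ as the value in $\{0,\pi/2\}$ that minimizes $|\cos(\widehat u_{(0,a)}+\theta_a)|$. If the guess is wrong, the true term is at least $1/\sqrt2$. The assumed accuracy therefore makes the average error probability at most $\sqrt2/8<0.18$.

Let $h_2$ denote the binary entropy. Fano's inequality for each bit and the concavity of $h_2$ give

$$
I(\theta;\widehat u)\ge2^n\big(1-h_2(0.18)\big)\ge2^{n-2}.
$$

Combining this with (A.15) proves (5). ∎
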